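# The Number of Evaluations Needed for Efficient Estimation of Constrained Euclidean Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klaassen and Susyanto (2015) turn an efficient estimator of a $k$-dimensional parameter into an efficient estimator on a $d$-dimensional surface. They need no knowledge of the model, but they evaluate the given estimator on a growing number of blocks of data. We determine what can be achieved with $B$ evaluations. These may be made at arbitrary real, resampled or artificial data sets, each chosen in the light of the observations and of the earlier values.

Let $r=k-d$. For $B>r$ the asymptotically minimax standardized error is a standard normal vector divided by the square root of an independent $\mathrm{Beta}((B-r)/2,r/2)$ variable, and equal blocks attain it. For $B\ge r+3$ this inflates the information bound by exactly $(B-2)/(B-r-2)$. For $B\le r$ no procedure stays within any fixed multiple of the bound. If only the mean number of evaluations is limited to $B$, the relative excess variance drops, to first order, from $r/B$ to $(E\chi_r)^2/B$. Both constants remain sharp when the information matrix is known to lie in an arbitrarily small open set.

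## 1. Introduction

Suppose that the observations $X_1,\dots,X_n$ are i.i.d. with a distribution from a regular (semi)parametric model
$$
\mathcal P=\{P_{\theta,G}:\theta\in\Theta,\ G\in\mathcal G\},\qquad \Theta\subset\mathbb R^k\text{ open}. \tag{1.1}
$$
Let $T$ be an estimator of $\theta$, defined for every sample size, that is efficient within $\mathcal P$ in the sense of Bickel et al. (1993). Thus
$$
\sqrt n\,\big(T(X_1,\dots,X_n)-\theta\big)=\frac1{\sqrt n}\sum_{i=1}^n\tilde\ell(X_i;\theta,G)+o_p(1), \tag{1.2}
$$
where the efficient influence function $\tilde\ell$ has mean $0$ and a nonsingular covariance matrix $\Sigma$.

Suppose further that $\theta=f(\nu)$, where $\nu$ belongs to an open set $N\subset\mathbb R^d$, $d<k$. The known function $f$ is continuously differentiable, its Jacobian $\dot f$ has rank $d$, and it has a continuous inverse on $f(N)$. We write
$$
r=k-d,\qquad J=\dot f^T(\nu)\Sigma^{-1}\dot f(\nu),\qquad e_n=\sqrt n\,J^{1/2}(\hat\nu_n-\nu) \tag{1.3}
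$$
for the number of constraints, the efficient information for $\nu$, and the standardized error of an estimator $\hat\nu_n$.

Klaassen and Susyanto (2015), henceforth KS, construct $\hat\nu_n$ such that $e_n$ converges in law to $Z\sim\mathcal N(0,I_d)$. Klaassen and Susyanto (2016) treat constraints given by equations. Apart from $f$, the construction uses nothing but values of $T$, so a single program serves all models. However, it estimates $\Sigma$ by evaluating $T$ on a number of blocks that tends to infinity. Each evaluation may mean refitting a large model, or a request to the party that owns the estimator. We therefore ask how close one can get to the information bound with $B$ evaluations, which we refer to as *calls*.

Our first main result is that for $B>r$ the best limit law for $e_n$, in the minimax sense, is that of
$$
Z/\sqrt\beta,\qquad \beta\sim\mathrm{Beta}\big(\tfrac{B-r}2,\tfrac r2\big)\text{ independent of }Z. \tag{1.4}
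$$
Consequently, a variance of at most $1+\epsilon$ times the information bound can be guaranteed if and only if $B\ge r+2+r/\epsilon$. Splitting the sample into $B$ equal blocks is optimal, so nothing is gained by choosing the calls adaptively. Our second main result is that something is gained by choosing their *number* adaptively. With $B$ calls on average, the smallest relative excess variance is $(E\chi_r)^2/B+O(B^{-3/2})$. For a single constraint and large $B$, this reduces the number of calls needed by the factor $2/\pi$.

Section 2 reduces an arbitrary procedure to a design in a sequential normal regression experiment. Section 3 solves the design problem and states the first main result. The optimal estimator is constructed in Section 4, and random numbers of calls are treated in Section 5. Section 6 contains examples, and Appendix A contains two lemmas.

The law (1.4) is classical for generalized least squares with a covariance matrix estimated from $B$ i.i.d. normal vectors; see Rao (1967) and Reed, Mallett and Brennan (1974). In simulation, $(B-2)/(B-r-2)$ is the loss factor for estimated control variate coefficients (Lavenberg and Welch 1981), and Nelson (1989) studies it for batch means. For minimaxity and inadmissibility of least squares with i.i.d. normal regressors, see Stein (1960) and Brown (1990). Section 4 is an adaptation of these known computations. What is new in the first main result is the lower bound, which covers every way of using $B$ calls.

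The closest optimality result for a limited number of calls is that of He and Lam (2024). They consider confidence intervals for an unconstrained parameter, based on evaluations that are jointly asymptotically normal, and show that batching is optimal among unbiased homogeneous intervals. Like them, we count calls regardless of their size. We assume neither normality of the answers nor any unbiasedness or equivariance. Our topic differs from estimation within one known model, where a formula for $\Sigma$ may make a single call sufficient.

## 2. Reduction to a Sequential Regression Experiment

Fix $f$ and an uncountable standard Borel sample space $\mathcal X$. A *problem* consists of a model (1.1) on $\mathcal X$ with $f(N)\subset\Theta$, an efficient estimator $T$, and a true distribution $P_{f(\nu),G}$.

A *procedure* is, for every $n$, a measurable rule that does not depend on the problem and works as follows. It sees $X_1,\dots,X_n$, an independent randomization variable $U$, and the answers to its earlier calls. It then either chooses any nonempty finite sequence $x$ of points of $\mathcal X$ and receives $T(x)$, or it stops and reports $\hat\nu_n\in\mathbb R^d$. The number of calls is denoted by $K_n$.

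A *loss function* is a bounded, continuous, nondecreasing function $w:[0,\infty)\to[0,\infty)$, and we put $\bar w=\sup w$. For a nonempty open set $\mathcal O$ of positive definite $k\times k$ matrices, the risk and the mean cost of a procedure are
$$
\mathcal R(w,\mathcal O)=\sup\,\limsup_{n\to\infty}Ew(|e_n|),\qquad \mathcal K(\mathcal O)=\sup\,\limsup_{n\to\infty}EK_n, \tag{2.1}
$$
with suprema over all problems with $\Sigma\in\mathcal O$. Note that the problem is held fixed as $n\to\infty$. The *quadratic risk* is
$$
\mathcal R_2(\mathcal O)=\sup_{t>0}\mathcal R(w_t,\mathcal O),\qquad w_t(x)=\min(x^2,t)/d,
$$
which equals $1$ for an efficient procedure. We omit $\mathcal O$ when it contains all positive definite matrices. Finally, let
$$
\phi(s)=Ew(|Z|/\sqrt s),\quad s>0,\qquad \phi(0)=\bar w. \tag{2.2}
$$
This function is nonincreasing and uniformly continuous.

Next we describe the regression experiment. Let $\Lambda$ be a random nonsingular $r\times r$ matrix, let $\zeta_1,\dots,\zeta_B$ be i.i.d. $\mathcal N(0,I_r)$ and independent of $\Lambda$, and put $V_b=\Lambda\zeta_b$. A *design* consists of

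- a random element $\omega$ independent of $(\Lambda,\zeta_1,\dots,\zeta_B)$;
- real variables $a_b=a_b(\omega,V_1,\dots,V_{b-1})$ with $\sum_{b=1}^Ba_b^2\le1$;
- a stopping time $K\le B$ for the filtration $\sigma(\omega,V_1,\dots,V_b)$.

For $\tau>0$ its *precision* is
$$
S_\tau=\min_{\gamma\in\mathbb R^r}\Big\{\sum_{b=1}^K(a_b-\gamma^TV_b)^2+\tau^{-2}|\gamma|^2\Big\}\in[0,1]. \tag{2.3}
$$

Now fix $w$, $\mathcal O$, $\tau$, the law of $\Lambda$, and a procedure with at most $B$ calls. We bound its risk from below in four steps. The construction involves constants $D\ge\max(B,k)$ and $\sigma>0$. An error is called *negligible* if it can be made arbitrarily small by taking first $D$ and $\sigma$, and then $n$, large.

**Step 1: a family of problems.** Choose $\nu_0\in N$ and $\Sigma_0\in\mathcal O$. Affine reparametrization of $\nu$ does not affect $|e_n|$, so we may assume $\nu_0=0$ and $\dot f^T(0)\Sigma_0^{-1}\dot f(0)=I_d$. Then $\dot f(0)$ can be completed by $r$ columns to a matrix $F_0$ with $F_0F_0^T=\Sigma_0$. Let $\psi$ be a smooth function with compact support that equals $1$ near $0$, and put
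$$
F(\nu,y)=f(0)+F_0\binom{\nu}{y}+\psi(\nu/\rho)\big[f(\nu)-f(0)-\dot f(0)\nu\big],\qquad (\nu,y)\in\mathbb R^d\times\mathbb R^r .
$$
The derivative of the last term tends to $0$ uniformly as $\rho\downarrow0$. So for a small fixed $\rho$, the map $F$ is a $C^1$ diffeomorphism of $\mathbb R^k$ with $\dot F(0)=F_0$, and $F(\nu,0)=f(\nu)$ for $\nu$ near $0$.

Identify $\mathcal X$ with $\mathbb R^D$ by a Borel isomorphism. Take $\nu$ near $0$, a vector $\mu\in\mathbb R^D$, and a $k\times D$ matrix $A$ of rank $k$. Parametrize the family $\{\mathcal N(m,I_D):m\in\mathbb R^D\}$ by
$$
\theta=F\big((\nu,0)+A(m-\mu)\big)\in\mathbb R^k
$$
and by the orthogonal projection $G$ of $m$ on the kernel of $A$. This is a regular parametric model, and the maximum likelihood estimator
$$
T(x)=F\big((\nu,0)+A(\bar x-\mu)\big) \tag{2.4}
$$
is efficient, where $\bar x$ is the mean of the sequence $x$. Together with the true distribution $\mathcal N(\mu,I_D)$ this defines a problem with $\theta=f(\nu)$ and $\Sigma=\dot F(\nu,0)AA^T\dot F^T(\nu,0)$. We shall take
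$$
A=\frac{CH}{\sqrt D},\qquad C=\begin{pmatrix}I_d&\Gamma\Lambda\\0&\Lambda\end{pmatrix},
$$
with $H$ a $k\times D$ matrix and $\Gamma$ a $d\times r$ matrix. Then $J$ is the upper left $d\times d$ block of $(HH^T/D)^{-1}$.

Let $\|\cdot\|$ be the operator norm. Choose $\delta>0$, depending only on $f$ and $\mathcal O$, such that $F(\nu,0)=f(\nu)$ and $\Sigma\in\mathcal O$ whenever $|\nu|$, $\|C-I_k\|$ and $\|HH^T/D-I_k\|$ are all at most $\delta$.

**Step 2: a prior.** Let $\nu$ be uniform on $\{|\nu|\le\delta\}$, and let $\mu$, $H$ and $\Gamma/\tau$ have i.i.d. standard normal entries. Take all of these independent of each other and of $\Lambda$. This prior does not depend on $n$. With expectations now including the prior, Fatou's lemma gives
$$
\begin{aligned}
\limsup_nEw(|e_n|)&\le\mathcal R(w,\mathcal O)+\bar w\,P(\Sigma\notin\mathcal O),\\
\limsup_nEK_n&\le\mathcal K(\mathcal O)+B\,P(\Sigma\notin\mathcal O).
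\end{aligned} \tag{2.5}
$$
Put $p=0$ if $\mathcal O$ contains all positive definite matrices, and $p=P(\|C-I_k\|>\delta)$ otherwise. As $D\to\infty$ we have $HH^T/D\to I_k$ in probability. Hence $P(\Sigma\notin\mathcal O)\le p$ up to a negligible error, and $J\to I_d$ in probability.

Write $\vartheta=\sqrt{n+1}\,\nu$ and $\hat\vartheta=\sqrt{n+1}\,\hat\nu_n$. Since $\sup_x|w(cx)-w(x)|\to0$ as $c\to1$, we may replace $Ew(|e_n|)$ by $Ew(|\hat\vartheta-\vartheta|)$ with a negligible error.

**Step 3: the form of the answers.** Let $\hat\mu=\sum_iX_i/(n+1)$ be the posterior mean of $\mu$. The vector $g=\sqrt{n+1}\,(\hat\mu-\mu)$ is standard normal, and $g$, $H$ and
$$
\eta=(X_1,\dots,X_n,U,\vartheta,\Gamma,\Lambda)
$$
are independent. By (2.4), the answer to the $b$th call $x_b$ is $F(y_b/\sqrt{n+1})$, where
$$
y_b=(\vartheta,0)+C(\xi+Hu_b),\qquad \xi=\frac{Hg}{\sqrt D},\qquad u_b=\sqrt{\frac{n+1}D}\,(\bar x_b-\hat\mu). \tag{2.6}
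$$
So the procedure in effect chooses $u_b$ and receives $y_b$.

Orthonormalize $u_1,u_2,\dots$ successively to obtain $q_1,\dots,q_B$. If $u_b$ lies in the span of $q_1,\dots,q_{b-1}$, or if the procedure has stopped, choose $q_b$ by a fixed measurable rule. The whole run is then a function of $(\eta,\xi,Hq_1,\dots,Hq_B)$.

For every orthogonal matrix $O$, the pair $(HO,O^Tg)$ has the law of $(H,g)$ and yields the same $\xi$. By Lemma A.1, therefore, $(\eta,\xi,Hq_1,\dots,Hq_B)$ has the law of $(\eta,\xi,H_1,\dots,H_B)$, where $H_b$ is the $b$th column of $H$. The same is true if $\xi$ in (2.6) is replaced by an independent $\mathcal N(0,I_k)$ vector.

Given $g$ and $H_1,\dots,H_B$, the original $\xi$ is normal with mean $D^{-1/2}\sum_{b\le B}g_bH_b$ and covariance matrix $D^{-1}\sum_{b>B}g_b^2\,I_k$. As $D\to\infty$ these tend to $0$ and $I_k$ in probability. So the replacement changes the law of the run by a negligible amount in total variation, and we make it.

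Now $\tilde H=(\xi,H)$ is a standard normal $k\times(D+1)$ matrix independent of $\eta$. Let $\Xi$ be the matrix $C\tilde H$ with $(\vartheta,0)$ added to its first column, so that $y_b=\Xi\binom1{u_b}$. Orthonormalize the vectors $\binom1{u_b}$ as before to obtain $\tilde q_1,\dots,\tilde q_B$, and let $a_b$ be the first coordinate of $\tilde q_b$. Bessel's inequality gives $\sum a_b^2\le1$.

The first $b$ answers can be computed from $\Xi\tilde q_1,\dots,\Xi\tilde q_b$. Write $\tilde H\tilde q_b=(\varepsilon_b,\zeta_b)\in\mathbb R^d\times\mathbb R^r$. Then $\Xi\tilde q_b=(Y_b,V_b)$ with
$$
Y_b=a_b\vartheta+\Gamma V_b+\varepsilon_b,\qquad V_b=\Lambda\zeta_b. \tag{2.7}
$$
By Lemma A.1 again, the $(\varepsilon_b,\zeta_b)$ are i.i.d. standard normal and independent of $\eta$.

**Step 4: the posterior.** The vector $\vartheta$ is uniform on a ball whose radius tends to infinity. With a negligible error in total variation we may therefore take $\vartheta=\vartheta^*+h$, where $\vartheta^*$ has this uniform law and $h\sim\mathcal N(0,\sigma^2I_d)$ is independent of everything else.

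Write $K=K_n$, and condition on the sample, $U$, $\Lambda$, $\vartheta^*$ and $(Y_b,V_b)_{b\le K}$. These variables determine $\hat\vartheta$. Adaptive choice of the $a_b$ and of $K$ does not alter the likelihood of (2.7). So the $d$ rows of $(h,\Gamma)$ are conditionally independent and normal, with inverse covariance matrix
$$
\begin{pmatrix}\sigma^{-2}&0\\0&\tau^{-2}I_r\end{pmatrix}+\sum_{b\le K}\binom{a_b}{V_b}\binom{a_b}{V_b}^T .
$$
Taking a Schur complement, we see that $\vartheta$ is conditionally normal with covariance matrix $(\sigma^{-2}+S_\tau)^{-1}I_d$. Among balls of a given radius, the one centred at the mean has the largest normal probability. Hence
$$
Ew(|\hat\vartheta-\vartheta|)\ge E\phi(\sigma^{-2}+S_\tau),
$$
which differs negligibly from $E\phi(S_\tau)$. Finally, $(a_b)$ and $K$ form a design, with $\omega$ consisting of the sample, $U$, $\vartheta$, $\Gamma$ and all the $\varepsilon_b$. In view of (2.5) we have shown the following.

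**Proposition 2.1.** *Let $w$, $\mathcal O$, $\tau$ and the law of $\Lambda$ be given, and let $p$ be as in Step 2. For every procedure with at most $B$ calls and every $\epsilon>0$ there is a design with*
$$
E\phi(S_\tau)\le\mathcal R(w,\mathcal O)+\bar wp+\epsilon,\qquad EK\le\mathcal K(\mathcal O)+Bp+\epsilon .
$$
*If the procedure always makes exactly $B$ calls, then $K=B$.*

## 3. Lower Bound and Main Result

By adding unused calls we may assume $K=B$ in this section. Let
$$
S=\min_\gamma\sum_{b=1}^B(a_b-\gamma^TV_b)^2. \tag{3.1}
$$
If $B\le r$, then $V_1,\dots,V_B$ are linearly independent and $S=0$ a.s. So let $B>r$.

Call a design *saturated* if $\sum a_b^2=1$. For such a design $S=1-M^TW^{-1}M$, with $M=\sum a_b\zeta_b$ and $W=\sum\zeta_b\zeta_b^T$. Let $t\in\mathbb R^r$, and let $\Omega$ be symmetric with $I_r+\Omega$ positive definite. Given $\omega,\Lambda,\zeta_1,\dots,\zeta_{b-1}$, the variable $\exp\{a_bt^T\zeta_b-\frac12\zeta_b^T\Omega\zeta_b\}$ has expectation
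$$
\det(I_r+\Omega)^{-1/2}\exp\big\{\tfrac12a_b^2\,t^T(I_r+\Omega)^{-1}t\big\}.
$$
The product over $b$ of these variables, each divided by its conditional expectation, has mean $1$. Since $\sum a_b^2=1$, this gives
$$
E\exp\big\{t^TM-\tfrac12\operatorname{tr}\Omega W\big\}=\det(I_r+\Omega)^{-B/2}\exp\big\{\tfrac12t^T(I_r+\Omega)^{-1}t\big\}. \tag{3.2}
$$
So $(M,W)$ has the same law for all saturated designs. For the design $a=(1,0,\dots,0)$, $S$ is the squared length of the projection of a unit vector on a uniformly distributed $(B-r)$-dimensional subspace of $\mathbb R^B$. Therefore
$$
S\text{ has the law of }\beta\text{ for every saturated design.} \tag{3.3}
$$

An arbitrary design can be saturated by replacing $a_B$ with
$$
a_B^*=\Big(1-\sum_{b<B}a_b^2\Big)^{1/2}\ge|a_B|.
$$
Let $S^*$ be the resulting value of (3.1). Saturation can do harm, as Remark 3.1 will show. We prove that it does essentially no harm if $\Lambda$ is sufficiently diffuse.

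Let $\sum_{b<B}V_bV_b^T=LL^T$ be the Cholesky factorization, and put $c=L^{-1}\sum_{b<B}a_bV_b$ and $v=L^{-1}V_B$. Substituting $x=L^T\gamma$ in (3.1), we obtain
$$
\begin{aligned}
S&=\sum_{b<B}a_b^2-|c|^2+\min_x\big\{|x-c|^2+(a_B-x^Tv)^2\big\}\\
&=\sum_{b<B}a_b^2-|c|^2+\frac{(a_B-c^Tv)^2}{1+|v|^2}.
\end{aligned} \tag{3.4}
$$
Let $\Lambda$ take its values in the group $\mathbb T$ of lower triangular matrices with positive diagonal. Write the matrix $(\zeta_1,\dots,\zeta_{B-1})$ as $L_0Q$, where $L_0\in\mathbb T$ and $Q$ has orthonormal rows. By rotation invariance, $Q$ is independent of $(L_0,\zeta_B)$. Moreover,
$$
L=\Lambda L_0,\qquad (V_1,\dots,V_{B-1})=\Lambda L_0Q,\qquad v=L_0^{-1}\zeta_B .
$$

We now use $\mathbb T$ as in the Hunt–Stein theory. The group is solvable and hence amenable. So for every $\epsilon>0$ and every compact subset of $\mathbb T$ there is a law for $\Lambda$ such that $\Lambda L'$ and $\Lambda$ are within total variation distance $\epsilon/4$ for all $L'$ in that subset. This is Reiter's condition; see Bondar and Milnes (1981). Choose a compact set that contains $L_0$ with probability at least $1-\epsilon/4$.

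Then the law of $(\omega,\Lambda L_0Q,v)$ is within $\epsilon/2$ of the law of $(\omega,\Lambda Q,v)$. Under the latter law $v$ is independent of the first two components, and these determine $a_1,\dots,a_B$, $a_B^*$ and $c$. By Lemma A.2 the last term of (3.4) is then stochastically nondecreasing in $|a_B|$. Returning to the original law, we find $P(S\le s)\ge P(S^*\le s)-\epsilon$ for all $s$. Together with (3.3) this proves the following.

**Proposition 3.1.** *Let $B>r$ and $\epsilon>0$. There is a law for $\Lambda$ under which every design with $K=B$ satisfies*
$$
P(S\le s)\ge P(\beta\le s)-\epsilon,\qquad 0\le s\le1 .
$$

Under this law $E\phi(S)\ge E\phi(\beta)-\epsilon\bar w$. To pass from $S$ to $S_\tau$, let $\lambda$ be the smallest nonzero singular value of $(V_1,\dots,V_B)$. The shortest minimizer in (3.1) has norm at most $1/\lambda$, so
$$
S\le S_\tau\le S+(\tau\lambda)^{-2}.
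$$
The law of $\lambda$ depends neither on $\tau$ nor on the design. Hence $E\phi(S_\tau)-E\phi(S)\to0$ as $\tau\to\infty$, uniformly over designs.

Proposition 2.1 with $p=0$ now gives $\mathcal R(w)\ge E\phi(\beta)$ for $B>r$. For $B\le r$ the same argument, with $S=0$ and any $\Lambda$, gives $\mathcal R(w)\ge\phi(0)=\bar w$. Finally, $E\beta^{-1}$ equals $(B-2)/(B-r-2)$ for $B\ge r+3$ and is infinite for $B=r+1$ and $B=r+2$. This establishes the lower bounds in our main result. Section 4 completes the proof by showing that they are attained.

**Theorem 3.1.** *Consider all procedures with at most $B$ calls.*

1. *If $B\le r$, then $\mathcal R(w)=\bar w$ for every procedure and every loss function $w$.*
2. *If $B>r$, then*
$$
\min\mathcal R(w)=Ew\big(|Z|/\sqrt\beta\big),
$$
*with $Z$ and $\beta$ as in (1.4). One procedure attains the minimum for all $w$.*
3. *The minimal quadratic risk is $(B-2)/(B-r-2)$ if $B\ge r+3$, and it is infinite otherwise.*

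**Remark 3.1.** Proposition 3.1 does not follow from rotation invariance alone, since its conclusion can fail for a known $\Lambda$. Take $r=1$, $B=2$, $\Lambda=1$ and $a_1=2^{-1/2}$. Then $S=(a_1V_2-a_2V_1)^2/(V_1^2+V_2^2)$. With $\varphi$ the standard normal density,
$$
\lim_{s\downarrow0}\frac{P(S\le s\mid V_1)}{\sqrt s}=\begin{cases}4|V_1|\varphi(V_1)&\text{if }a_2=2^{-1/2},\\ 2\sqrt2\,|V_1|\varphi(0)&\text{if }a_2=0.\end{cases}
$$
Choose $a_2=0$ when $V_1^2<\log2$, and saturate otherwise. This design has $P(S\le s)<P(\beta\le s)$ for all small $s>0$. It corresponds to leaving half of the sample unused after certain first answers.

## 4. Optimal Estimator of the Parameter of Interest

We use the one-step estimator of KS, written in a form that tolerates a singular estimate of $\Sigma$. For $\nu\in N$ let $R=R(\nu)$ be a $k\times r$ matrix with orthonormal columns such that $\dot f^T(\nu)R=0$. For positive semidefinite $\hat\Sigma$ put
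$$
\Pi(\nu,\hat\Sigma)=(\dot f^T\dot f)^{-1}\dot f^T\big[I_k-\hat\Sigma R(R^T\hat\Sigma R)^{-1}R^T\big],\qquad \dot f=\dot f(\nu), \tag{4.1}
$$
where the second term in brackets is omitted if $R^T\hat\Sigma R$ is singular. This matrix does not depend on the choice of $R$, it satisfies $\Pi\dot f=I_d$, and it is continuous wherever $R^T\hat\Sigma R$ is nonsingular.

Given estimators $\bar T_n$ and $\hat\Sigma_n$, choose $\bar\nu_n\in N$ measurably so that it minimizes $|f(\cdot)-\bar T_n|$ up to $1/n$, and define
$$
\hat\nu_n=\bar\nu_n+\Pi(\bar\nu_n,\hat\Sigma_n)\big[\bar T_n-f(\bar\nu_n)\big]. \tag{4.2}
$$

**Theorem 4.1.** *Let $B>r$, and let $T_1,\dots,T_B$ be the values of $T$ on $B$ disjoint blocks of $m=\lfloor n/B\rfloor$ observations. Let $\bar T_n$ be their mean and let $\hat\Sigma_n=m\sum_b(T_b-\bar T_n)(T_b-\bar T_n)^T$. In every problem, the standardized error $e_n$ of (4.2) converges in law to $Z/\sqrt\beta$.*

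**Proof.** By (1.2), the vectors $\sqrt m\,(T_b-\theta)$ converge jointly to i.i.d. $\mathcal N(0,\Sigma)$ vectors. Hence, with $q=B-1$ and $\xi_0,\dots,\xi_q$ i.i.d. $\mathcal N(0,\Sigma)$,
$$
\big(\sqrt n\,(\bar T_n-\theta),\ \hat\Sigma_n\big)\to\Big(\xi_0,\ \sum_{b=1}^q\xi_b\xi_b^T\Big)\quad\text{in law}. \tag{4.3}
$$
As in KS, $|f(\bar\nu_n)-f(\nu)|\le2|\bar T_n-\theta|+1/n$. Continuity of the inverse of $f$ makes $\bar\nu_n$ consistent, and the full rank of $\dot f(\nu)$ then makes it $\sqrt n$-consistent. It follows that
$$
f(\bar\nu_n)-f(\nu)=\dot f(\bar\nu_n)(\bar\nu_n-\nu)+o_p(n^{-1/2}). \tag{4.4}
$$
Since $q\ge r$, the matrices $\Pi_n=\Pi(\bar\nu_n,\hat\Sigma_n)$ converge in law jointly with (4.3). From $\Pi_n\dot f(\bar\nu_n)=I_d$ and (4.4) we get
$$
e_n=J^{1/2}\Pi_n\sqrt n\,(\bar T_n-\theta)+o_p(1).
$$

The bracket in (4.1) maps into the range of $\dot f$, on which all left inverses of $\dot f$ agree. In the limit we may therefore replace $(\dot f^T\dot f)^{-1}\dot f^T$ by $J^{-1}\dot f^T\Sigma^{-1}$. Put $\varepsilon_b=J^{-1/2}\dot f^T\Sigma^{-1}\xi_b$ and $V_b=R^T\xi_b$. The $\varepsilon_b$ are standard normal, and they are independent of the $V_b$ because $\dot f^TR=0$. With $W_q=\sum_{b=1}^qV_bV_b^T$ we arrive at
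$$
e_n\to\varepsilon_0-\sum_{b=1}^q\varepsilon_b\,V_b^TW_q^{-1}V_0\quad\text{in law}. \tag{4.5}
$$
Given the $V_b$, this limit is $\mathcal N\big(0,(1+V_0^TW_q^{-1}V_0)I_d\big)$. By the distribution theory of Hotelling's statistic (Muirhead 1982, Section 3.2),
$$
V_0^TW_q^{-1}V_0=\chi_r^2/\chi^2_{q-r+1}, \tag{4.6}
$$
where $\chi^2_r=V_0^T(R^T\Sigma R)^{-1}V_0$ and the denominator is a chi-squared variable independent of $V_0$. For $q=B-1$, the variable $(1+V_0^TW_q^{-1}V_0)^{-1}$ thus has the law of $\beta$. $\square$

**Remark 4.1.** If $\hat\Sigma_n$ is nonsingular, the identity in Appendix A of KS shows that (4.2) is their estimator (4.1) with weight matrix $\hat\Sigma_n^{-1}$. That form requires $B>k$, whereas (4.2) requires only $B>r$. For linear $f$ and $B=r+1$, the point $f(\hat\nu_n)$ is the intersection of the flat defined by $f$ with the affine hull of $T_1,\dots,T_{r+1}$. The hull of fewer points typically misses the flat, which explains the threshold in Theorem 3.1.

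## 5. A Random Number of Calls

Theorem 3.1 leaves two questions open. Its proof uses very badly conditioned matrices $\Sigma$, so rough knowledge of $\Sigma$ might remove most of the loss. Furthermore, by (4.5) the loss is large only when $\bar T_n$ is far from the surface, so it might pay to make more calls in such samples. The next theorem settles both questions to first order. Put
$$
\bar\chi_j=E\chi_j=\sqrt2\,\Gamma\big(\tfrac{j+1}2\big)\big/\Gamma\big(\tfrac j2\big).
$$
Then $\bar\chi_1^2=2/\pi$, $\bar\chi_j^2<j$, $\bar\chi_j\bar\chi_{j+1}=j$ and $E\chi_{j+1}^{-1}=1/\bar\chi_j$.

**Theorem 5.1.** *Let $\mathcal O$ be any nonempty open set of positive definite matrices, and let $B\to\infty$.*

1. *Over procedures with at most $B$ calls,*
$$
\inf\mathcal R_2(\mathcal O)=1+\frac rB+O(B^{-3/2}).
$$
2. *Over procedures with mean cost $\mathcal K(\mathcal O)\le B$,*
$$
\inf\mathcal R_2(\mathcal O)=1+\frac{\bar\chi_r^2}B+O(B^{-3/2}).
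$$

*Both expansions are achieved by procedures that do not depend on $\mathcal O$.*

**Proof.** *Upper bounds.* Theorem 4.1 gives the upper bound in part 1. For part 2 we use two stages. Let $B$ be large, and put
$$
s=\lceil\sqrt B\,\rceil,\qquad \kappa=(B-2r-s-3)\,\bar\chi_s/\bar\chi_r .
$$
The first call is made on the whole sample and yields $\bar T_n$. All other calls are made on disjoint blocks of size $m=\lfloor\sqrt n\rfloor$, and from their values $T_b$ we form $D_b=\sqrt m\,(T_b-\bar T_n)$. By (1.2), the vector $\sqrt n\,(\bar T_n-\theta)$ and any fixed number of the $D_b$ converge jointly to i.i.d. $\mathcal N(0,\Sigma)$ vectors.

The first stage uses $r+s$ blocks. With $R=R(\bar\nu_n)$ and $z_n=\sqrt n\,R^T(\bar T_n-f(\bar\nu_n))$, compute
$$
Q_n=z_n^T\Big(\sum_{b=1}^{r+s}R^TD_bD_b^TR\Big)^{-1}z_n,
$$
taking $Q_n=0$ if the matrix is singular. By (4.4) and (4.6), $Q_n$ converges in law to $Q=\chi_r^2/\chi_{s+1}^2$. The second stage uses
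$$
q=r+1+\min\big(\lceil\kappa\sqrt{Q_n}\,\rceil,\ B^2\big)
$$
new blocks. We apply (4.2) with $\hat\Sigma_n=\sum D_bD_b^T$, summed over the new blocks only.

The number of calls is bounded and $Q$ has a continuous law. Hence in every problem
$$
\lim_nEK_n\le2r+s+3+\kappa E\sqrt Q=B .
$$
Since $q$ takes finitely many values, (4.5) holds jointly with the convergence of $q$. In the limit, the vectors of the second stage are independent of $(V_0,q)$, and the $\varepsilon_b$ are independent of $q$ and of all the $V_b$. By (4.6), therefore,
$$
\mathcal R_2-1=E\frac{\chi_r^2}{q-r-1}\le\frac{E(\chi_r\chi_{s+1})}\kappa+\frac r{B^2}
=\frac{\bar\chi_r^2}{B-2r-s-3}\cdot\frac{\bar\chi_{s+1}}{\bar\chi_s}+\frac r{B^2}.
$$
As $\bar\chi_{s+1}/\bar\chi_s=\bar\chi_{s+1}^2/s\le1+1/s$, this is the required bound.

*Lower bounds.* Take $w=w_B$. In part 1 we may assume that exactly $B$ calls are made. In part 2 we force the procedure to stop after $B^4$ calls. By Markov's inequality this raises $\mathcal R(w_B,\mathcal O)$ by at most $B^{-2}$.

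Apply Proposition 2.1, with $B^4$ as the maximal number of calls in part 2, taking $\Lambda=I_r$ and $\tau^{-2}=\sqrt B$. Then $p=P(\|\Gamma\|>\delta)$ decays faster than any power of $B$. For $0\le x\le1$ we have
$$
\phi(x)\ge\phi\big(\max(x,\tfrac12)\big)\ge2-x-E(2|Z|^2-B)^+ .
$$
So there is a design, with $K=B$ in part 1 and $EK\le B+1$ in part 2, such that
$$
\mathcal R_2(\mathcal O)\ge1+E(1-S_\tau)-O(B^{-2}). \tag{5.1}
$$

With sums over $b\le K$, write
$$
\alpha=\sum a_b^2,\qquad M=\sum a_bV_b,\qquad \Delta=\sum(V_bV_b^T-I_r),\qquad \tilde W=(K+\sqrt B)I_r+\Delta .
$$
Then $S_\tau=\alpha-M^T\tilde W^{-1}M$, so that
$$
E(1-S_\tau)=\ell_1+\ell_2,\qquad \ell_1=E(1-\alpha),\qquad \ell_2=EM^T\tilde W^{-1}M .
$$
Wald's second identity, applied to each entry of $\Delta$, gives $E\|\Delta\|^2\le r(r+1)EK$. Let $V'$ be an independent $\mathcal N(0,I_r)$ vector. By (3.2) with $\Omega=0$, the vector $M^*=M+\sqrt{1-\alpha}\,V'$ is standard normal. Hence $E|M|^2=r(1-\ell_1)$ and, by Jensen's inequality, $E|M|^4\le r(r+2)$.

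In part 1 we use
$$
M^T\tilde W^{-1}M\ge\frac{2|M|^2}B-\frac{M^T\tilde WM}{B^2}\ge\frac{|M|^2}B-\frac{(\sqrt B+\|\Delta\|)\,|M|^2}{B^2}.
$$
Taking expectations and applying the Cauchy–Schwarz inequality, we get $\ell_2\ge r(1-\ell_1)/B-O(B^{-3/2})$. For $B\ge r$ this yields $\ell_1+\ell_2\ge r/B-O(B^{-3/2})$.

In part 2 we use $|M|^2\le\|\tilde W\|\,M^T\tilde W^{-1}M$ and the Cauchy–Schwarz inequality to get
$$
\bar\chi_r=E|M^*|\le\bar\chi_r\sqrt{\ell_1}+\sqrt{\ell_2\,E\|\tilde W\|}\le\sqrt{(\ell_1+\ell_2)\big(\bar\chi_r^2+E\|\tilde W\|\big)} .
$$
Since $E\|\tilde W\|\le B+O(\sqrt B)$, this yields $\ell_1+\ell_2\ge\bar\chi_r^2/B-O(B^{-3/2})$.

All remainders are uniform over procedures, so (5.1) completes the proof. $\square$

In particular, no procedure with bounded mean cost is efficient in all problems with $\Sigma\in\mathcal O$, however small $\mathcal O$ is. The unbounded number of blocks in KS cannot be avoided.

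## 6. Examples

We return to four examples of KS. The block estimator of Theorem 4.1 has the same standardized limit law in every problem, so the variance ratios below are its actual ratios in these models. By Theorem 3.1, no procedure that must serve all models can guarantee smaller ones.

**Example 6.1. Known coefficient of variation.** Here $\theta$ consists of a location and a scale parameter whose ratio is given, so $r=1$. With two calls one intersects the line through the two half-sample estimates with the constraint line. The error is then of order $n^{-1/2}$, but its limit law has infinite variance. Four calls give twice the information bound, and 23 calls give an excess of 5%.

**Example 6.2. Gaussian copulas.** Let $T$ be the vector of normal scores rank correlations. The four-dimensional circular model has $r=5$, and an excess of 5% takes 107 calls. The exchangeable model in dimension ten has $r=44$. A finite limit variance then takes 47 calls, and twice the bound takes 90. In both models KS obtain efficient estimators from a single evaluation of $T$, by computing $\Sigma$ explicitly. The numbers above measure what that computation saves.

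**Example 6.3. Partial spline regression.** Let $\theta$ be the vector of $k$ slopes in a partly linear model, subject to one nonlinear restriction such as $\theta_3=-\theta_1\theta_2$. Since $r=1$, an excess of 5% takes 23 calls whatever the value of $k$. For $k\ge23$ the matrix $\hat\Sigma_n$ is then singular, so near efficiency does not require a nonsingular estimate of $\Sigma$.

**Example 6.4. Common mean of a normal vector.** Let $T$ be the sample mean and $f(\nu)=(\nu,\dots,\nu)^T$, so that $r=k-1$. If $B$ divides $n$, then (4.3) is an equality in law, and (1.4) is the exact law of $e_n$. For $B=n>k+1$ the estimator (4.2) coincides with the one in Example 5.4 of KS. Its variance is $(n-2)/(n-k-1)$ times the Cramér–Rao bound, in agreement with Rao (1967).

## Appendix A. Additional Proofs

The first lemma is a version of a rotation argument from the theory of matrix–vector queries; see, e.g., Braverman et al. (2020).

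**Lemma A.1.** *Let $H$ be a random $k\times D$ matrix and $\eta$ a random element such that $(\eta,HO)$ has the law of $(\eta,H)$ for every fixed orthogonal matrix $O$. Let $q_1,\dots,q_B\in\mathbb R^D$ be orthonormal, with $q_b$ a measurable function of $(\eta,Hq_1,\dots,Hq_{b-1})$. Then $(\eta,Hq_1,\dots,Hq_B)$ has the law of $(\eta,H_1,\dots,H_B)$.*

**Proof.** We construct orthogonal matrices $O_b$ by induction, starting from $O_0=I_D$. The matrix $O_b$ will have first columns $q_1,\dots,q_b$, it will be a function of $(\eta,Hq_1,\dots,Hq_b)$, and $(\eta,HO_b)$ will have the law of $(\eta,H)$.

Given $O_b$, put $H'=HO_b$. Let $\mathbb O_b$ be the group of orthogonal matrices that fix the first $b$ basis vectors. The unit vector $O_b^Tq_{b+1}$ is orthogonal to these basis vectors, and it is a function of $\eta$ and the first $b$ columns of $H'$. Choose $O\in\mathbb O_b$, as a measurable function of the same variables, with this vector as its column $b+1$.

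Let $O'$ be independent of everything else and uniform on $\mathbb O_b$. The pairs $(\eta,H')$ and $(\eta,H'O')$ have the same law. They also determine the same $O$, because the two matrices share their first $b$ columns. Given $(\eta,H')$, the product $O'O$ is uniform on $\mathbb O_b$. Hence
$$
(\eta,H'O)\overset d=(\eta,H'O'O)\overset d=(\eta,H'O')\overset d=(\eta,H),
$$
and we may take $O_{b+1}=O_bO$. $\square$

**Lemma A.2.** *Let $B>r$, let $\zeta_1,\dots,\zeta_B$ be i.i.d. $\mathcal N(0,I_r)$, let $L_0$ be the lower triangular Cholesky factor of $\sum_{b<B}\zeta_b\zeta_b^T$, and put $v=L_0^{-1}\zeta_B$. For every $c\in\mathbb R^r$, the law of*
$$
|a-c^Tv|\big/\sqrt{1+|v|^2}
$$
*depends on $a\in\mathbb R$ only through $|a|$ and is stochastically nondecreasing in $|a|$.*

**Proof.** By Bartlett's decomposition (Muirhead 1982, Section 3.2), the entries $l_{ji}$ of $L_0$ are independent, with $l_{jj}\sim\chi_{B-j}$ and $l_{ji}\sim\mathcal N(0,1)$ for $i<j$. Put $n_0=1$ and $n_j=(1+v_1^2+\dots+v_j^2)^{1/2}$. We have
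$$
v_j=\Big(\zeta_{B,j}-\sum_{i<j}l_{ji}v_i\Big)\Big/l_{jj}.
$$
So, given $v_1,\dots,v_{j-1}$, the ratio $v_j/n_{j-1}$ is distributed as a standard normal variable divided by an independent $\chi_{B-j}$ variable. The angles $t_j=\arctan(v_j/n_{j-1})$ are therefore independent. The density of $t_j$ on $(-\pi/2,\pi/2)$ is proportional to $(\cos t)^{B-j-1}$, where the exponent is nonnegative.

Let $x_j=(a-\sum_{i\le j}c_iv_i)/n_j$. Since $\cos t_j=n_{j-1}/n_j$ and $\sin t_j=v_j/n_j$,
$$
x_0=a,\qquad x_j=x_{j-1}\cos t_j-c_j\sin t_j ,
$$
and $|x_r|$ is the variable in the lemma. By symmetry of $t_j$, the law of $|x\cos t_j-c_j\sin t_j|$ depends only on $|x|$ and $|c_j|$. Thus $(|x_j|)$ is a Markov chain, and it suffices to show that this law is stochastically nondecreasing in $x\ge0$ when $c_j\ge0$. The case $c_j=0$ is clear.

For $c_j>0$ write $(x,c_j)=\varrho(\sin\alpha,\cos\alpha)$ with $0\le\alpha<\pi/2$. Both $\varrho$ and $\alpha$ increase with $x$, and
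$$
|x\cos t_j-c_j\sin t_j|=\varrho\,|\sin(\alpha-t_j)| .
$$
For $0\le u\le\pi/2$, the probability of $|\sin(\alpha-t_j)|\le\sin u$ is proportional to $\int_{\alpha-u}^{\alpha+u}|\cos t|^{B-j-1}\,dt$. The derivative of this integral with respect to $\alpha$ is nonpositive, because
$$
\cos^2(\alpha-u)-\cos^2(\alpha+u)=\sin2\alpha\,\sin2u\ge0 .
$$
So $|\sin(\alpha-t_j)|$ is stochastically nondecreasing in $\alpha$, which completes the proof. $\square$
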